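# Regret Bounds for Unbounded Bandits with Known Numbers of Identical Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-armed bandits with unbounded rewards of unknown scale. The arms fall into types of identically distributed arms, and the player knows only the size of each type and which size belongs to the best one. Xu and Klabjan state an $O^*(\sqrt T)$ regret bound for unbounded rewards, give a lower bound for two types at small horizons, and leave large horizons open. For any number of types, we determine how far below $\sqrt T$ a policy with this worst-case guarantee can go on each sub-Gaussian instance. If the optimal arms form a majority, the regret can be bounded. If another type has as many arms as the optimal one, the regret is of order $\sqrt T$, up to logarithms, on every instance. In all other cases, the best consistent policy has regret $(C^*+o(1))\ln T$ for an explicit constant $C^*$. For two types with laws $f_0,f_1$, gap $\mu$ and inferior proportion $q>1/2$, this constant is $\frac{q}{2q-1}\cdot\frac{\mu}{\mathrm{KL}(f_0\|f_1)}$. The bounded and logarithmic upper bounds require only finite means.

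## 1 Introduction

In a Multi-armed Bandit (MAB), a player repeatedly pulls one of $K$ arms and observes its reward. Regret is the reward lost over $T$ steps relative to the best arm. When the rewards lie in a known interval, the worst-case regret is of order $\sqrt T$, while the regret on each fixed instance can be of order $\ln T$.

Unbounded rewards make exploration harder, since an arm that looks poor may have a rare and very large reward. Xu and Klabjan [1] study this setting. They state an $O^*(\sqrt T)$ bound for sub-Gaussian MAB with a tuning that does not depend on the reward scale. For their lower bounds, they assume a proportion $1-q$ of identical superior arms and a proportion $q$ of identical inferior arms. Their bounds give linear regret below an instance-dependent horizon, and they ask for a lower bound at large $T$.

For unrestricted arms, later work shows that no improvement is possible. A $\sqrt T$ guarantee at every scale forces regret of order $\sqrt T$ on every instance [2]. That argument plants a rare reward in a suboptimal arm. In the model of [1], the reward must be planted in a whole type, and the type must have the right number of arms to be superior. A player who knows $q$ may therefore be able to find the superior arms by counting, without any upper confidence bound on a mean.

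We determine how much counting helps. Suppose that the types have sizes $m_1,\dots,m_J$, with type 1 optimal. Among policies with an $O^*(\sqrt T)$ guarantee at every scale, there are three regimes.

1. **Majority:** $m_1>K/2$. The regret can be bounded in $T$.
2. **Tied:** $m_l=m_1$ for some $l\ge2$. The regret is $\sqrt T$, up to logarithms, on every instance.
3. **Intermediate:** all other cases. The optimal regret of a consistent policy is $(C^*+o(1))\ln T$.

The main result is the third, with a lower bound and one policy that attains it on all instances. It has two features that are absent from classical MAB. The player may have to pay for telling two *suboptimal* types apart. The worst-case guarantee can also strictly increase the coefficient of $\ln T$.

Section 2 reviews related work. Section 3 states the lower bounds, presents the matching algorithms, and specializes the results to the model of [1]. The proofs are in the Appendix.

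## 2 Literature Review

For rewards of unknown scale, Ashutosh et al. [3] show that consistency on all sub-Gaussian instances rules out logarithmic regret. Hadiji and Stoltz [2] prove the trade-off described above for an unknown bounded range. Theirs is the closest work, and our tied regime uses their argument and their algorithm. Logarithmic regret can be recovered by restricting the tails, for example through a known bound on the kurtosis [4]. Our instance-wise upper bounds need no such restriction.

Instance-wise lower bounds go back to Lai and Robbins [5], and to Graves and Lai [6] for structured problems. Matching algorithms are known under parametric, finite-support or other regularity assumptions [7–10]. Our constant is a program of the Graves–Lai type, and our algorithm follows the guess, verify and fall back design of [8, 10]. Here the laws are arbitrary, and the program contains further constraints that come from the worst-case guarantee. Garivier et al. [11] treat the initial linear phase and supply the change-of-measure inequality that we use. Bounded regret is known when the optimal mean and the gap are given [12], and under certain parametric structures [13].

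Bandits with many optimal arms are studied in [14–16], with a known reward scale. The idea of recognizing a distribution by its multiplicity appears in universal outlier testing [17] and odd-arm identification [18]. Those works measure error probability or sample size, whereas for regret the optimal arms can be sampled for free. We also borrow the blocking idea of median-of-means estimators [19] and Farrell's iterated-logarithm argument [20].

## 3 Regret Bounds

A *pattern* is a vector $(m_1,\dots,m_J)$ of $J\ge2$ positive integers with sum $K$. A *labeling* is an ordered partition $(G_1,\dots,G_J)$ of the arms with $|G_l|=m_l$. An *instance* is a vector $\nu=(\nu_1,\dots,\nu_K)$ of laws on $\mathbb R$ with finite means such that, for some labeling $G$:

- arms in the same block have the same law;
- different blocks have different means;
- $G_1$ has the largest mean.

We write $S=G_1$ for the set of optimal arms, $f^*$ for their law, $\mu^*$ for their mean, and $\Delta_a$ for the gap of arm $a$. Rewards are independent across steps. A policy knows only the pattern and $T$. If it pulls arm $a$ a total of $N_a$ times, its pseudo regret is
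$$R'_T(\nu)=\sum_a\Delta_a\,E_\nu[N_a].$$

An instance is *sub-Gaussian* if, for some $\sigma$, every arm satisfies $Ee^{\lambda(X-EX)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. Its *scale* is $s(\nu)=\sigma+\max_a\Delta_a$, with the smallest such $\sigma$.

- A policy is **scale-free** if there is a function $\Phi(T)=O^*(\sqrt T)$ with $R'_T(\nu)\le s(\nu)\Phi(T)$ for all sub-Gaussian instances.
- A policy is **consistent** if $R'_T(\nu)=o(T^\alpha)$ for every $\alpha>0$ and every sub-Gaussian instance.

The notation $O^*$ hides powers of $\ln T$. The pattern is fixed throughout, and hidden constants may depend on it.

Scale-free policies exist. The algorithm AHB of [2] needs no knowledge of the range. On every fixed reward table with entries in an interval of length $W$, its expected regret is at most $C_KW\sqrt T$, where $C_K$ depends only on $K$. For a sub-Gaussian instance, the range of the random table satisfies $E[W]\le\max_a\Delta_a+2\sigma\sqrt{2\ln(KT)}$. Thus AHB, run on any set of arms, has pseudo regret
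$$O\big(s(\nu)\sqrt{T\ln(KT)}\big)\tag{1}$$
relative to the best arm in that set.

### 3.1 Lower Bounds

A labeling $H$ is a *rival* of $S$ if $H_1\cap S=\emptyset$. Let
$$\kappa_H=\begin{cases}1&\text{if $S$ lies inside one block of $H$,}\\ 1/2&\text{otherwise.}\end{cases}$$
For nonnegative weights $w=(w_a)_{a\notin S}$, define
$$I_H(w;\nu)=\sum_{l=1}^J\ \sum_{a\in H_l\setminus S}w_a\,\mathrm{KL}(\nu_a\|g_l),\qquad
g_l=\begin{cases}f^*&\text{if }H_l\cap S\ne\emptyset,\\[2pt] \dfrac{\sum_{a\in H_l}w_a\nu_a}{\sum_{a\in H_l}w_a}&\text{otherwise.}\end{cases}$$
Terms with $w_a=0$ are omitted. This quantity measures the evidence that some block of $H$ contains different laws. Set
$$C^*(\nu)=\inf\Big\{\sum_{a\notin S}w_a\Delta_a:\ I_H(w;\nu)\ge\kappa_H\text{ for every rival }H\Big\}.\tag{2}$$
Let $C^\circ(\nu)$ be the value of (2) when only the rivals with $\kappa_H=1$ are kept.

**Proposition 1.** *For a majority pattern $C^*=0$, and for a tied pattern $C^*=\infty$. For an intermediate pattern $C^*<\infty$, and $C^*>0$ whenever all $\mathrm{KL}(\nu_a\|f^*)$ are finite.*

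**Theorem 1.** *For every consistent scale-free policy and every sub-Gaussian instance $\nu$,*
$$\liminf_{T\to\infty}\frac{R'_T(\nu)}{\ln T}\ge C^*(\nu).$$
*For a policy that is only assumed to be consistent, the bound holds with $C^\circ(\nu)$.*

The proof turns each rival into an instance by planting rare rewards. If the rival keeps $S$ in one block, this instance does not depend on $T$, and consistency requires an error probability of about $1/T$. If the rival splits $S$, the instance needs several types whose laws approach each other as $T$ grows. Consistency says nothing about such instances, but the worst-case guarantee requires an error probability of about $T^{-1/2}$.

For tied patterns the lower bound is polynomial.

**Theorem 2.** *Suppose that $m_l=m_1$ for some $l\ge2$. Let a policy satisfy $R'_T\le s\,\Phi(T)$ on all sub-Gaussian instances, where $\Phi(T)=o(T)$. Then on every sub-Gaussian instance $\nu$, for all large $T$,*
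$$R'_T(\nu)\ge\frac{\Delta\,T}{64\,\Phi(T)},$$
*where $\Delta$ is the gap of type $l$.*

Together with (1), this settles the tied regime up to logarithms. The next bound limits how small a bounded regret can be.

**Theorem 3.** *Let $J=2$ and $q=m_2/K$. Fix any policy. Let $\bar R(\mu)$ be the supremum of $R'_T$ over all horizons and labelings when the superior law is $\mathcal N(0,1)$ and the inferior law is $\mathcal N(-\mu,1)$. Then*
$$\limsup_{\mu\downarrow0}\frac{\mu\,\bar R(\mu)}{\ln\ln(1/\mu)}\ge2q.$$

### 3.2 Matching Algorithms

#### 3.2.1 Comparing Arms

The difference of two independent variables with the same law is symmetric, whatever their tails. Both algorithms use this fact through the following test.

> **Compare$(A,b,r)$.** Pull each arm $a\in A$ a total of $br$ times, and form $r$ sums $Y_{a,1},\dots,Y_{a,r}$ of $b$ rewards each. Declare $a$ and $a'$ *separated* if $\big|\sum_{i=1}^r\operatorname{sign}(Y_{a,i}-Y_{a',i})\big|>3r/8$.

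For laws $f,g$ with different means, let $\tau(f,g)$ be the least positive integer with the following property. For every $b\ge\tau(f,g)$, independent sums of $b$ draws from $f$ and from $g$ are strictly in the order of their means with probability at least $7/8$. By the weak law of large numbers, $\tau(f,g)$ is finite.

A call to Compare *errs* if it separates two arms of the same type, or if it fails to separate two arms of different types with $\tau(\nu_a,\nu_{a'})\le b$.

**Lemma 1.** *A call errs with probability at most $K^2e^{-r/15}$. In particular, $r(\delta)=\lceil15\ln(K^2/\delta)\rceil$ sums give error probability at most $\delta$.*

#### 3.2.2 Majority Patterns

> **Algorithm 1.** Repeat the following epoch until time runs out.
>
> Start with $A=\{1,\dots,K\}$. For $j=1,2,\dots$, while $A\ne\emptyset$:
>
> 1. Run Compare$\big(A,2^j,r(1/(8j^2))\big)$.
> 2. Keep exactly those $a\in A$ for which more than $K/2$ arms of $A$, including $a$, are not separated from $a$.

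**Theorem 4.** *For a majority pattern, Algorithm 1 is scale-free. On every instance and for every $T$,*
$$R'_T(\nu)\le C\sum_{a\notin S}\Delta_a\tau_a\ln\big(K\ln(e\tau_a)\big),$$
*where $\tau_a=\tau(f^*,\nu_a)$ and $C$ is an absolute constant. On sub-Gaussian instances, $\tau_a\le1+9\sigma^2/\Delta_a^2$.*

Once a suboptimal arm is separated from the optimal arms, too few arms resemble it and it is removed. The optimal arms all resemble each other, so each epoch has a constant probability of never ending. For Gaussian rewards and small $\mu$, the bound is $O(\mu^{-1}\ln\ln(1/\mu))$. Theorem 3 shows that this order cannot be improved.

#### 3.2.3 Intermediate Patterns

Write $L=\ln T$ and $u=\lceil\ln\ln L\rceil$. The points $i2^{-u}$ with $|i|\le u2^u$ divide $\mathbb R$ into $D$ cells, where $D\to\infty$ and $D=O(\ln L)$. The randomized map $Q$ sends a reward to its cell with probability $1-1/D$, and to a uniformly random cell otherwise. For any law $f$, all masses of the image law $Qf$ are at least $D^{-2}$.

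A call to Compare on all arms *proposes* a set $\hat S$ if there is a labeling $H$ with $H_1=\hat S$ such that two arms are separated exactly when they lie in different blocks of $H$. No other block has size $m_1$, so a call proposes at most one set.

> **Algorithm 2.** If $T$ is below a sufficiently large constant depending only on $K$, run AHB. Otherwise use the following steps, with fresh pulls in each.
>
> 1. **Guess.** Run Compare on all arms with $b=r=\lceil L^{1/3}\rceil$. If it proposes no set, go to step 5. Otherwise call the set $\hat S$. From these rewards, compute each arm's empirical law $\hat\nu_a$ and its average reward after clipping to $[-D,D]$. Let $\hat\Delta_a$ be the clipped average of the first arm of $\hat S$ minus that of $a$.
> 2. **Allocate.** Choose $\hat w$ to minimize $\sum_{a\notin\hat S}w_a\hat\Delta_a$ subject to $w_a\in[1/D,D]$ and $I_H(w;Q\hat\nu)\ge\kappa_H+1/D$ for every rival $H$ of $\hat S$. Here $\hat S$ replaces $S$, and its first arm supplies $f^*$. If no such $w$ exists, go to step 5.
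> 3. **Check.** Run Compare$(\hat S,\lceil L\rceil,\lceil L^2\rceil)$. If a pair is separated, go to step 5.
> 4. **Verify.** Pull each arm $n_a$ times, where $n_a=\lceil\hat w_aL\rceil$ for $a\notin\hat S$ and $n_a=\lceil L^2\rceil$ for $a\in\hat S$. Apply $Q$ independently to the rewards. Let $\hat p_a$ be the resulting empirical laws, and let $\bar p_B$ be the pooled empirical law of a set $B$ of arms. If every rival $H$ of $\hat S$ satisfies
> $$Z_H:=\sum_l\sum_{a\in H_l}n_a\mathrm{KL}(\hat p_a\|\bar p_{H_l})\ge\kappa_HL+\sqrt L,$$
> accept $\hat S$ and run AHB on $\hat S$ until the end. Otherwise go to step 5.
> 5. **Fall back.** For $j=1,2,\dots$ with $2^j\le\sqrt T$, run Compare on all arms with $b=2^j$ and $r=r(T^{-2})$. As soon as a set is proposed, play one of its arms until the end. If no set is proposed, run AHB on all arms.

**Theorem 5.** *For an intermediate pattern, Algorithm 2 is scale-free and consistent. On every instance, sub-Gaussian or not,*
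$$\limsup_{T\to\infty}\frac{R'_T(\nu)}{\ln T}\le C^*(\nu).$$
*If the rivals with $\kappa_H=1/2$ are omitted from steps 2 and 4, the algorithm remains consistent and the bound holds with $C^\circ(\nu)$.*

The cells are refined slowly. As a result, testing over all laws on them costs only $o(\ln T)$ in the threshold, while the full divergence is recovered in the limit. Step 4 controls the error uniformly over instances. Step 3 gives the smaller error probability that is needed on a fixed instance.

### 3.3 Two Types and a Three-Type Example

We return to the model of [1], with superior law $f_1$, inferior law $f_0$, gap $\mu$ and inferior proportion $q$. The majority, tied and intermediate regimes are $q<1/2$, $q=1/2$ and $q>1/2$.

**Corollary 1.** *If $q>1/2$, then*
$$C^*=C^\circ=\frac{q}{2q-1}\cdot\frac{\mu}{\mathrm{KL}(f_0\|f_1)}.$$

For the Gaussian instances of [1], the optimal regret is therefore asymptotic to $\frac{2q}{(2q-1)\mu}\ln T$, whatever the number of arms. A player who knows that the rewards are unit-variance Gaussian, but does not know the pattern, pays $\frac{2qK}{\mu}\ln T$ [5]. This is larger by the factor $m_2-m_1$.

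With more types, the two constants can differ. Take the pattern $(2,1,1)$ and $S=\{1,2\}$. Every rival has $H_1=\{3,4\}$ and splits $S$. Hence $C^\circ=0$, whereas
$$C^*=\frac12\inf_{0<\alpha<1}\frac{\alpha\Delta_3+(1-\alpha)\Delta_4}{\alpha\,\mathrm{KL}(\nu_3\|g_\alpha)+(1-\alpha)\,\mathrm{KL}(\nu_4\|g_\alpha)},\qquad g_\alpha=\alpha\nu_3+(1-\alpha)\nu_4.$$
The denominator is a Jensen–Shannon divergence and is at most $\ln2$, so $C^*>0$. For this pattern, regret $o(\ln T)$ on all instances is achievable, and so is a scale-free guarantee. No policy achieves both.

## A Proof of results in Section 3.1

We use four standard facts.

**(F1)** For any vectors of laws $\nu,\nu'$ and any event $\mathcal E$ determined by the history [11],
$$\sum_aE_\nu[N_a]\,\mathrm{KL}(\nu_a\|\nu'_a)\ge P_\nu(\mathcal E)\ln\frac1{P_{\nu'}(\mathcal E)}-\ln2.$$

**(F2)** Let $\delta_x$ be the point mass at $x$. For $\eta\le1/2$,
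$$\mathrm{KL}\big(f\,\|\,(1-\eta)g+\eta\delta_x\big)\le\mathrm{KL}(f\|g)-\ln(1-\eta)\le\mathrm{KL}(f\|g)+2\eta.$$

**(F3)** A mixture of $\sigma$-sub-Gaussian laws whose means lie in an interval of length $W$ is $(\sigma+W/2)$-sub-Gaussian. This follows by conditioning on the component and applying Hoeffding's lemma to its mean.

**(F4)** The sum $\sum_aw_a\mathrm{KL}(\nu_a\|g)$ is minimized over $g$ by the $w$-weighted mixture of the $\nu_a$. Consequently, $I_H(w;\nu)$ is nondecreasing and positively homogeneous in $w$.

### A.1 Proof of Proposition 1

A rival exists exactly when $K-m_1\ge m_1$. For a majority pattern, (2) thus has no constraints and $C^*=0$.

If $m_l=m_1$ for some $l\ge2$, exchanging $G_1$ and $G_l$ gives a rival with $I_H\equiv0$. Hence $C^*=\infty$.

Now let the pattern be intermediate, and let $\mathbf 1$ be the all-ones vector. If $I_H(\mathbf 1;\nu)=0$, then each block of $H$ contains only one type. There are $J$ blocks and $J$ types, so the blocks are the types. Only $S$ has size $m_1$, so $H_1=S$, which is impossible for a rival. Hence a large multiple of $\mathbf 1$ is feasible and $C^*<\infty$.

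Finally, a rival exists and (F4) gives $I_H(w;\nu)\le\sum_{a\notin S}w_a\mathrm{KL}(\nu_a\|f^*)$. If these divergences are finite, feasible vectors are bounded away from zero, and $C^*>0$. ∎

### A.2 Proof of Theorem 1

We may assume that the lower limit is a finite number $c$. Pass to a sequence of horizons along which $R'_T(\nu)/\ln T\to c$ and $E_\nu[N_a]/\ln T$ converges for every $a\notin S$. Add $\epsilon>0$ to each of these limits, and call the resulting vector $w$. Then $E_\nu[N_a]\le w_a\ln T$ eventually, and
$$\sum_{a\notin S}w_a\Delta_a=c+\epsilon\sum_a\Delta_a.$$
It suffices to prove that $w$ is feasible in (2), since we can then let $\epsilon\to0$.

Fix a rival $H$ with $I_H(w;\nu)<\infty$, and fix $\eta\in(0,1/2]$. Define $\nu'$ block by block.

- If $H_l\cap S=\emptyset$, give the block the law $(1-\eta)g_l+\eta\delta_{x_l}$. Choose $x_l$ so that its mean is $\mu^*+1$ for $l=1$, and $\mu^*-l$ for $l\ge2$.
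- If $H_l\cap S\ne\emptyset$ and $\kappa_H=1$, give the block the law $f^*$. There is only one such block.
- If $H_l\cap S\ne\emptyset$ and $\kappa_H=1/2$, give the block the law $(1-\frac1T)f^*+\frac1T\delta_{\mu^*-l}$, which has mean $\mu^*-l/T$.

For $T>J$, the block means are distinct and $H_1$ has the largest one. Thus $\nu'$ is an instance with labeling $H$, and every arm of $S$ has gap at least 1 in it. By (F3), $\nu'$ is sub-Gaussian, with scale bounded uniformly in $T$.

If $\kappa_H=1$, then $\nu'$ does not depend on $T$, and consistency gives $R'_T(\nu')\le T^{o(1)}$. If $\kappa_H=1/2$, the scale-free guarantee gives $R'_T(\nu')\le T^{1/2+o(1)}$. Let $\mathcal E$ be the event that the arms of $S$ receive at least $T/2$ pulls in total. In both cases,
$$P_{\nu'}(\mathcal E)\le\frac{2R'_T(\nu')}{T}\le T^{-\kappa_H+o(1)}.$$
Markov's inequality also gives $P_\nu(\mathcal E)\to1$.

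By (F2), the left side of (F1) is at most
$$\Big(I_H(w;\nu)+2\eta\sum_{a\notin S}w_a\Big)\ln T+2.$$
The last term accounts for perturbations of weight $1/T$ over at most $T$ pulls. Dividing (F1) by $\ln T$ and taking the limit yields $I_H(w;\nu)+2\eta\sum_aw_a\ge\kappa_H$. Letting $\eta\to0$ proves feasibility.

The scale-free guarantee was used only for rivals with $\kappa_H=1/2$. This proves the statement about $C^\circ$ as well. ∎

### A.3 Proof of Theorem 2

We apply the perturbation argument of [2] to a whole type. Let $f$ be the law of type $l$, and set $\eta=16\Phi(T)/T$, which tends to zero. Obtain $\nu'$ by replacing $f$ with
$$(1-\eta)f+\eta\,\delta_{\mu^*-\Delta+2\Delta/\eta}.$$
This law has mean $\mu^*+\Delta$. Since $m_l=m_1$, the vector $\nu'$ is an instance with the same pattern.

By (F3), $s(\nu')\le s(\nu)+\Delta+\Delta/\eta\le2\Delta/\eta$ for large $T$. Therefore $R'_T(\nu')\le\Delta T/8$. The arms of $S$ have gap $\Delta$ under $\nu'$, so the event $\mathcal E$ of Section A.2 satisfies $P_{\nu'}(\mathcal E)\le1/4$. Moreover, $P_\nu(\mathcal E)\to1$, because $R'_T(\nu)=o(T)$.

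By (F1) and (F2), for large $T$,
$$2\eta\sum_{a\in G_l}E_\nu[N_a]\ge\ln2-o(1)\ge\tfrac12.$$
Hence $R'_T(\nu)\ge\Delta/(4\eta)=\Delta T/(64\Phi(T))$. ∎

### A.4 Proof of Theorem 3

Suppose that $\bar R(\mu)\le c\,\mu^{-1}\ln\ln(1/\mu)$ for all small $\mu$. We show that $c\ge2q$. For a large integer $M$, set
$$\mu_i=M^{-i},\qquad n_i=M^{2i+1},\qquad T=K(n_M+1).$$
All $o(1)$ terms below are uniform in $1\le i\le M$ as $M\to\infty$.

Let $P_0$ be the law of the game when every arm is $\mathcal N(0,1)$. The most pulled arm receives more than $n_M$ pulls, and a uniformly random set of $qK$ arms contains it with probability $q$. Hence there is a set $B$ of $qK$ arms whose total number of pulls $N$ satisfies $P_0(N>n_M)\ge q$.

For $1\le i\le M$, let $P_i$ be the law of the game when the arms of $B$ are $\mathcal N(-\mu_i,1)$ instead. Our assumption gives
$$\mu_i^2E_i[N]\le c\ln(M\ln M).\tag{3}$$
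Since $\mu_i^2n_i=M$, Markov's inequality gives $P_i(N>n_i)=o(1)$.

Generate all rewards from $B$ using one i.i.d. sequence. The event $\{N\le n_{i-1}\}$ depends on this sequence only through its first $n_{i-1}$ terms. By Pinsker's inequality, its probabilities under $P_i$ and $P_0$ differ by at most $\sqrt{n_{i-1}\mu_i^2/4}=1/(2\sqrt M)$. Thus $\mathcal E_i=\{n_{i-1}<N\le n_i\}$ satisfies $P_i(\mathcal E_i)\ge q-o(1)$.

The events $\mathcal E_1,\dots,\mathcal E_M$ are disjoint, so $P_0(\mathcal E_i)\le1/M$ for some $i$. For this $i$, (F1) and (3) give
$$\tfrac c2\ln(M\ln M)\ge(q-o(1))\ln M-\ln2.$$
Letting $M\to\infty$ yields $c\ge2q$. ∎

## B Proof of results in Section 3.2

### B.1 Proof of Lemma 1

For a fixed pair of arms, the $r$ signs are independent and lie in $[-1,1]$. If the arms have the same law, the signs have mean zero by symmetry. If they have different types and $b\ge\tau(\nu_a,\nu_{a'})$, the mean has absolute value at least $3/4$.

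In either case, an error requires the sum to deviate from its mean by at least $3r/8$. By Hoeffding's inequality, this has probability at most $2e^{-9r/128}\le2e^{-r/15}$. There are fewer than $K^2/2$ pairs. ∎

### B.2 Proof of Theorem 4

It suffices to bound the pulls when the algorithm runs forever. If no call in an epoch errs, then all $m_1>K/2$ optimal arms are kept at every stage and the epoch never ends. An epoch therefore ends with probability at most $\sum_j1/(8j^2)<1/4$. Epochs use fresh rewards, so their expected number is at most $4/3$.

Fix $a\notin S$ and let $j_a=\max\{1,\lceil\log_2\tau_a\rceil\}$. Consider a stage $j\ge j_a$ at which $a\in A$. If the call does not err, it separates $a$ from every optimal arm in $A$. At most $K-m_1<K/2$ arms are then not separated from $a$, and $a$ is removed. This holds regardless of earlier errors.

Within an epoch, $a$ thus reaches stage $j>j_a$ with probability at most $8^{-(j-j_a)}$. Stage $j$ pulls it at most $C_12^j\ln(Kj)$ times, for an absolute constant $C_1$. Its expected number of pulls per epoch is at most
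$$C_1\sum_{j\ge1}2^j\ln(Kj)\min\{1,8^{-(j-j_a)}\}\le C_2\,\tau_a\ln\big(K\ln(e\tau_a)\big),$$
where $C_2$ is absolute. Summing over epochs and arms proves the regret bound.

For a sub-Gaussian instance, the two sums in the definition of $\tau_a$ fail to be in the correct order with probability at most $e^{-b\Delta_a^2/(4\sigma^2)}$. Since $4\ln8<9$, we get $\tau_a\le1+9\sigma^2/\Delta_a^2$. Using $N_a\le T$ as well,
$$R'_T\le C\ln\big(K\ln(eT)\big)\sum_{a\notin S}\Delta_a\min\{T,\tau_a\}\le C\ln\big(K\ln(eT)\big)\sum_{a\notin S}\big(\Delta_a+3\sigma\sqrt T\big).$$
Hence the algorithm is scale-free. ∎

### B.3 Proof of Theorem 5

We first prove three lemmas. Throughout, $G$ is the true labeling.

**Lemma 2.** *For every instance, rival $H$ and fixed $w$, $\ \liminf_{T\to\infty}I_H(w;Q\nu)\ge I_H(w;\nu)$.*

*Proof.* The map $Q$ commutes with mixtures. It is therefore enough to show that $\liminf\mathrm{KL}(Qf\|Qg)\ge\mathrm{KL}(f\|g)$ for fixed laws $f,g$.

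The partitions indexed by $u$ are nested. Fix one of them, $\mathcal P$, and merge the current cells into those of $\mathcal P$. This does not increase the divergence, and the merged laws converge to $f|_{\mathcal P}$ and $g|_{\mathcal P}$. By lower semicontinuity, the lower limit is at least $\mathrm{KL}(f|_{\mathcal P}\|g|_{\mathcal P})$. Along nested finite partitions that generate the Borel sets, these divergences increase to $\mathrm{KL}(f\|g)$ [22]. ∎

**Lemma 3.** *Suppose that step 4 is reached with $\hat S\cap S=\emptyset$, so that $G$ is a rival of $\hat S$. Conditionally on steps 1–3, step 4 accepts with probability at most $T^{-\kappa_G}$, where $\kappa_G$ is computed relative to $\hat S$.*

*Proof.* The laws $Q\nu_a$ are constant on each block of $G$. By (F4),
$$Z_G\le\sum_an_a\mathrm{KL}(\hat p_a\|Q\nu_a).$$
The $n_a$ are fixed by the conditioning. By the method of types [21], $\hat p_a$ has at most $(n_a+1)^D$ possible values, and each value $p$ has probability at most $e^{-n_a\mathrm{KL}(p\|Q\nu_a)}$. Independence gives
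$$P(Z_G\ge x)\le e^{-x}\prod_a(n_a+1)^D.$$
The logarithm of the product is $O(\ln^2L)$. It is at most $\sqrt L$ once $T$ exceeds a constant depending only on $K$. Take $x=\kappa_GL+\sqrt L$. ∎

**Lemma 4.** *Given that step 5 is entered, it proposes a set other than $S$ with probability at most $1/T$. On a fixed instance, its conditional expected regret is $O(L)$.*

*Proof.* By Lemma 1 and a union bound, no call in step 5 errs with probability at least $1-1/T$. Work on this event.

If a call proposes a set through a labeling $H$, then each type lies inside a block of $H$, because arms of one type are not separated. There are $J$ nonempty blocks and $J$ types, so the blocks are the types. The sizes then force $H_1=S$.

On a fixed instance, choose $j_0$ so that $2^{j_0}\ge\tau(f,g)$ for all pairs of types $f,g$. For large $T$, the set $S$ is proposed by stage $j_0$, after $O(L)$ pulls. The complementary event contributes $O(1)$ to the regret. ∎

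**The scale-free guarantee.** Steps 1–4 use $O(L^3)$ pulls before AHB starts, and the comparisons in step 5 use $O(L\sqrt T)$. Each pull costs at most $s(\nu)$.

If AHB runs on a set that contains an optimal arm, its regret is bounded by (1). By Lemma 3, step 4 accepts a set with no optimal arm with probability at most $T^{-1/2}$. This contributes at most $s(\nu)\sqrt T$. By Lemma 4, a wrong proposal in step 5 contributes at most $s(\nu)$. In total, $R'_T(\nu)=O(s(\nu)L\sqrt T)$ uniformly over sub-Gaussian instances.

For the rest of the proof, fix an arbitrary instance and let $T\to\infty$. Constants may now depend on the instance.

**Wrong acceptances.** Suppose that $\hat S\ne S$. If $\hat S$ contains two types, then for large $T$ it passes step 3 with probability at most $K^2e^{-L^2/15}\le1/T$.

Otherwise $\hat S$ lies inside one block of $G$. This block is not $S$, since $|\hat S|=|S|$. Hence $G$ is a rival of $\hat S$ with $\kappa_G=1$, and Lemma 3 bounds the acceptance probability by $1/T$. The play after wrong acceptances thus contributes $O(1)$ to the regret.

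**A good event.** Let $\mathcal A$ be the event that all of the following hold.

- Step 1 proposes $S$.
- Each cell frequency in step 1, and in step 4 if it is reached, is within $L^{-1/4}$ of the corresponding cell probability.
- Each clipped average in step 1 is within $DL^{-1/4}$ of its expectation.

For large $T$, all of these averages use at least $L^{2/3}$ rewards. Lemma 1 and Hoeffding's inequality give
$$P(\mathcal A^c)\le K^2e^{-L^{1/3}/15}+O(D)\,e^{-L^{1/6}/2}=o(L^{-3}).$$
By dominated convergence, the clipped means tend to the true means. Thus $\hat\Delta_a=(1+o(1))\Delta_a$ for $a\notin S$, uniformly on $\mathcal A$.

On $\mathcal A$, the laws $Q\nu_a$, $Q\hat\nu_a$, $\hat p_a$ and their mixtures have all masses at least $D^{-2}/2$. On such laws, the partial derivatives of $\mathrm{KL}$ in both arguments are $O(D^2)$. Changing every mass by $O(L^{-1/4})$ therefore changes a divergence by $O(D^3L^{-1/4})$. Uniformly over weights in $[1/D,D]$,
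$$\big|I_H(w;Q\hat\nu)-I_H(w;Q\nu)\big|=O(D^4L^{-1/4}).\tag{4}$$

**The allocation is nearly optimal.** Fix $\epsilon>0$. By Proposition 1, there is a feasible $w$ in (2) with cost at most $C^*+\epsilon$. Put $v=(1+\epsilon)(w+\epsilon\mathbf 1)$. Its entries are positive, and (F4) gives $I_H(v;\nu)\ge(1+\epsilon)\kappa_H$ for every rival.

By Lemma 2 and (4), $v$ is feasible in step 2 on $\mathcal A$ for all large $T$. The minimality of $\hat w$ then gives
$$\sum_{a\notin S}\hat w_a\Delta_a\le(1+o(1))\sum_{a\notin S}v_a\Delta_a.\tag{5}$$

**Verification succeeds.** When $\hat S=S$, step 3 is passed with probability $1-o(1)$ by Lemma 1. Suppose that step 4 is reached on $\mathcal A$. Fix a rival $H$, and define $g_l$ from $\nu$ and $\hat w$.

If $H_l$ meets $S$, the arms outside $S$ have total weight $O(D/L)$ in $\bar p_{H_l}$. If it does not, rounding $\hat w_aL$ to $n_a$ changes the mixture weights by $O(D/L)$. In both cases, every mass of $\bar p_{H_l}$ is within $O(L^{-1/4})$ of that of $Qg_l$.

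Drop the nonnegative terms with $a\in S$ from $Z_H$, and use $n_a\ge\hat w_aL$. With (4) and the constraint in step 2, this gives
$$\frac{Z_H}{L}\ge I_H(\hat w;Q\nu)-O(D^4L^{-1/4})\ge\kappa_H+\frac1D-O(D^4L^{-1/4}).$$
Since $D=O(\ln L)$, the right side exceeds $\kappa_H+L^{-1/2}$ for large $T$. Hence $S$ is accepted, and step 5 is entered with probability $o(1)$.

**Total regret.** The contributions are as follows.

- Step 1 costs $O(L^{2/3})$.
- On $\mathcal A$, steps 3 and 4 cost at most $(1+o(1))L\sum_av_a\Delta_a$ by (5), since pulls of $S$ cost nothing.
- On $\mathcal A^c$, their sampling contributes $O(L^3)P(\mathcal A^c)=o(1)$.
- The play after wrong acceptances contributes $O(1)$.
- Step 5 contributes $o(L)$ by Lemma 4.

Therefore
$$\limsup_{T\to\infty}\frac{R'_T(\nu)}{L}\le(1+\epsilon)\Big(C^*+\epsilon+\epsilon\sum_a\Delta_a\Big).$$
Letting $\epsilon\to0$ proves the bound, and consistency follows.

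On a fixed instance, the bound on wrong acceptances used only rivals with $\kappa_H=1$. The same proof therefore gives $C^\circ$ when the other rivals are omitted. ∎

## C Proof of results in Section 3.3

*Proof of Corollary 1.* Every rival has $H_1\subset G_2$ and $S\subset H_2$, so $\kappa_H=1$ and $C^*=C^\circ$. The block $H_1$ contains only inferior arms and contributes nothing to $I_H$. The constraints in (2) thus say that
$$\mathrm{KL}(f_0\|f_1)\sum_{a\in B}w_a\ge1\qquad\text{for every }B\subset G_2\text{ with }|B|=m_2-m_1.$$
If the divergence is infinite, all positive weights are feasible and $C^*=0$. Otherwise, averaging over $B$ gives
$$\sum_aw_a\ge\frac{m_2}{(m_2-m_1)\,\mathrm{KL}(f_0\|f_1)},$$
and equal weights attain this value. Finally, $m_2/(m_2-m_1)=q/(2q-1)$. ∎

## D Contribution

Table 1 summarizes the large-horizon results for the two-type model of [1].

**Table 1.** Optimal regret of scale-free policies on a fixed sub-Gaussian instance. In the last row, policies are also consistent.

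| Inferior proportion | Optimal regret | Lower bound | Upper bound |
|---|---|---|---|
| $q<1/2$ | bounded in $T$ | Theorem 3 (dependence on a Gaussian gap) | Theorem 4 |
| $q=1/2$ | $\sqrt T$ up to logarithms | Theorem 2 | AHB [2] |
| $q>1/2$ | $\Big(\dfrac{q}{2q-1}\dfrac{\mu}{\mathrm{KL}(f_0\Vert f_1)}+o(1)\Big)\ln T$ | Theorem 1 | Theorem 5 |

Thus the $O^*(\sqrt T)$ bound cannot be improved beyond logarithms on any instance when $q=1/2$. For every other known $q$, it can be improved to logarithmic or bounded regret on all instances while keeping the worst-case guarantee.

The algorithms rely on arms of one type having exactly the same law, as assumed in [1]. We have not determined the optimal dependence on $K$ in Theorem 4, the logarithmic factors in the tied regime, or the rate of convergence in Theorem 5.
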